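# A Tangent-Line Proof of Safety for Control Barrier Functions in Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of the second-order safety condition of Breeden, Garg, and Panagou for zero-order-hold controllers. Adding a parabola to the barrier function makes it concave over a time-step. The safety condition then says that the initial tangent of this concave function stays nonpositive. The margin, the range of gains, and the regularity assumptions are unchanged. Like the original proof, ours needs the second-derivative bound to hold at almost every time along a trajectory. We show by example that the theorem can fail without this requirement, and give three cases in which it is automatic.

## I. Introduction

Control barrier functions (CBFs) certify safety through an inequality that is affine in the control input [1]. A zero-order-hold (ZOH) controller enforces this inequality only at sample times, so a margin is needed to protect the state in between. The margins in [2], [3] preserve the continuous-time inequality throughout each step. Motivated instead by discrete-time CBFs [4], the authors in [5] show that the margin $T\eta/2$ suffices, where $T$ is the time-step and $\eta\ge0$ bounds the second derivative of the CBF along trajectories. This result, [5, Thm. 3], is what makes the loss of safe states quadratic in $T$, and we take it as the main theorem of that paper.

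The proof in [5] integrates the second derivative twice, substitutes the control constraint, and regroups the resulting quadratic into two terms of known sign. Recently, [6] used the same double integration. A related condition is proved in [7, Thm. 2] by a Taylor expansion followed by locating the roots of a quadratic.

This paper replaces these computations with one tangent line to a concave majorant. The majorant is not new. It is the concave form of the $\alpha$BB estimator from global optimization [8], which is applied to semi-infinite constraints in [9]. Overestimators are also used in [10] to check inter-sample constraints for linear systems. Our observation is that the condition in [5] is exactly a bound on the initial slope of this majorant.

We first prove the theorem, assuming as the proof in [5] does that $\eta$ bounds the second derivative at almost every time. We then deduce the Lipschitz-based condition [5, Thm. 1] and the margin comparison [5, Thm. 4]. Finally, we examine the null set of states that [5] omits when computing $\eta$. This last issue affects the old and new proofs equally, and the proof of the theorem does not depend on our treatment of it.

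## II. Preliminaries and Problem Formulation

**Notations:** We write $\|\cdot\|$ for the 2-norm and $L_fh=\nabla[h]f$ for the Lie derivative. A set is *null* if it has Lebesgue measure zero. The set $\mathcal R(x,T)$ consists of the states that admissible inputs can reach from $x$ at times $0\le t<T$. The solution starting at $x$ under a constant input $u$ is written $\xi(\tau;x,u)$ and is called a *held trajectory*. Statements about a solution refer to the times at which it exists.

**Problem formulation:** The setting is that of [5]. The dynamics and the safe set are
$$\dot x=f(x)+g(x)u,\qquad S\triangleq\{x\in\mathbb R^n\mid h(x)\le0\}, \tag{1}$$
where $u$ lies in a compact set $U\subset\mathbb R^m$, $h$ is continuously differentiable, and $f,g,\nabla[h]$ are locally Lipschitz. Write $\dot h(x,u)\triangleq L_fh(x)+L_gh(x)u$. Given $T>0$, let $t_k=kT$ and $x_k=x(t_k)$. A ZOH input takes a constant value $u_k\in U$ on each interval $[t_k,t_{k+1})$.

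**Problem 1** ([5]). *Find $\phi$ such that every solution of (1) that starts in $S$ remains in $S$ whenever its ZOH input satisfies*
$$\dot h(x_k,u_k)\le\phi(T,x_k),\qquad k=0,1,2,\dots \tag{2}$$

**Second-derivative bound:** Along a held trajectory, $y(\tau)=h(\xi(\tau;x,u))$ has the locally Lipschitz derivative $\dot y=\dot h(\xi,u)$. Hence $\ddot y$ exists at almost every time.

**Definition 1 (Valid bound).** *A function $\eta(T,\cdot)\ge0$ is a* valid bound *if, for all $x\in S$ and $u\in U$,*
$$\ddot y(\tau)\le\eta(T,x)\quad\text{for almost every }\tau\in[0,T]. \tag{3}$$

The choice made in [5] is
$$\eta(T,x)=\max\Big\{0,\ \sup_{z\in\mathcal R(x,T)\setminus\mathcal Z,\ u\in U}\psi(z,u)\Big\}, \tag{4}$$
where $\psi(z,u)\triangleq\nabla_z[\dot h(z,u)]\,(f(z)+g(z)u)$ and $\mathcal Z$ is a null set outside which $\psi$ is defined. By the chain rule, $\ddot y=\psi(\xi,u)$ whenever $\xi\notin\mathcal Z$. Thus (4) is valid if $\mathcal Z$ is empty, or more generally if held trajectories spend zero time in $\mathcal Z$.

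**Remark 1.** The first step of the proof in [5] reads (3) directly from (4), so validity adds nothing to what that proof uses. The wording of [5] permits an arbitrary null set $\mathcal Z$, however, and under that literal reading the theorem is false (Example 1). We therefore state the requirement explicitly.

## III. New Proofs

### 1) The Second-Order Condition

**Theorem 1** ([5, Thm. 3]). *For any valid bound $\eta$ and any $\gamma\in(0,1]$, Problem 1 is solved by*
$$\phi_3^l(T,x)\triangleq-\frac{\gamma}{T}h(x)-\frac T2\eta(T,x). \tag{5}$$

*Proof.* Suppose $h(x_k)\le0$, and write $\eta=\eta(T,x_k)$, which is finite by (2). For $\tau\in[0,T]$, let
$$w(\tau)\triangleq h(x(t_k+\tau))+\frac{\eta}{2}\,\tau(T-\tau).$$
The derivative $\dot w$ is locally Lipschitz, and $\ddot w\le0$ almost everywhere by (3), so $\dot w$ is nonincreasing. Since $\dot w(0)=\dot h(x_k,u_k)+T\eta/2$, condition (2) says exactly that $\dot w(0)\le-\gamma h(x_k)/T$. By the mean value theorem,
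$$h(x(t_k+\tau))\le w(\tau)\le w(0)+\tau\dot w(0)\le\Big(1-\frac{\gamma\tau}{T}\Big)h(x_k)\le0. \tag{6}$$
Thus the whole step, including $x_{k+1}$, lies in $S$, and induction on $k$ completes the proof. ∎

The proof needs no Taylor formula, no iterated integral, and no regrouping of a quadratic. Although (6) is equivalent to the estimate obtained in [5], the only upper bound to be examined is now a straight line.

Each ingredient of the theorem also has a visible role. The margin $T\eta/2$ is the initial slope of the added parabola. The requirement $\eta\ge0$ places $w$ above $h$. The requirement $\gamma\le1$ keeps the tangent from crossing zero before the next sample.

**Corollary 1** ([5, Cor. 3]). *Under the assumptions of Theorem 1, Problem 1 is also solved by*
$$\phi_3^g(T,x)\triangleq-\frac\gamma Th(x)-\frac T2\sup_{z\in S}\eta(T,z).$$

*Proof.* A function that dominates a valid bound is valid. ∎

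### 2) Consequences for the Lipschitz-Based Condition

The first condition in [5] is proved there by a separate estimate and an appeal to a set-invariance theorem. We now show that it also follows from (6).

Let $\alpha:\mathbb R\to\mathbb R$ be locally Lipschitz and strictly increasing, with $\alpha(0)=0$. Let $l_{L_fh}(x)$, $l_{L_gh}(x)$, $l_{\alpha(h)}(x)$ be Lipschitz constants of $L_fh$, $L_gh$, $\alpha(-h)$ on $\mathcal R(x,T)$. Define
$$l_2(x)\triangleq l_{L_fh}(x)+l_{L_gh}(x)\max_{u\in U}\|u\|,\qquad l_1(x)\triangleq l_2(x)+l_{\alpha(h)}(x),$$
$$\Delta(x)\triangleq\sup_{z\in\mathcal R(x,T),\,u\in U}\|f(z)+g(z)u\|.$$

**Corollary 2** ([5, Thms. 1 and 4]). *Suppose these constants are finite at each $x\in S$. Then Problem 1 is solved by*
$$\phi_1^l(T,x)\triangleq\alpha(-h(x))-l_1(x)T\Delta(x).$$
*Moreover, for $\eta$ in (4), the margin in (5) is at most half of the margin in $\phi_1^l$:*
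$$\tfrac12T\eta(T,x)\le\tfrac12\,l_1(x)T\Delta(x),\qquad\forall x\in S. \tag{7}$$

*Proof.* Along any held trajectory inside $\mathcal R(x,T)$, the state has speed at most $\Delta(x)$, so $\dot h$ is Lipschitz in time with constant $l_2(x)\Delta(x)$. Hence $l_2\Delta$ is a valid bound.

Each $z\in\mathcal R(x,T)$ is reached strictly before time $T$, so every held trajectory from $z$ stays in $\mathcal R(x,T)$ for a short while. Thus $\psi(z,u)\le l_2(x)\Delta(x)$ wherever it is defined, which gives (7).

Now let $x_k\in S$. If $h$ has no zero in $\mathcal R(x_k,T)$, then the step is safe by continuity. Otherwise, some $z\in\mathcal R(x_k,T)$ has $\alpha(-h(z))=0$ and $\|z-x_k\|\le T\Delta$, with all constants evaluated at $x_k$. Then $\alpha(-h(x_k))\le l_{\alpha(h)}T\Delta$, so
$$\phi_1^l(T,x_k)\le-l_2T\Delta\le-\frac1Th(x_k)-\frac T2\,l_2\Delta .$$
Therefore (6) applies to this step with $\gamma=1$ and $\eta=l_2\Delta$. Induction on $k$ finishes the proof. ∎

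Taking suprema over $S$ in (7) gives the same comparison for the global margins formed from $\sup_S\eta$, $\sup_Sl_1$, and $\sup_S\Delta$.

### 3) Omitting an Arbitrary Null Set

A trajectory may slide along $\mathcal Z$, and the chain rule then no longer yields (3). This situation is not treated in [5]. The next result handles it by approximation with nearby trajectories. It adapts the standard Fubini argument showing that generalized gradients are unaffected by null sets [11, Thm. 2.5.1].

**Lemma 1.** *Let $x\in S$, $u\in U$, and $\eta\in[0,\infty)$. Suppose $\psi(\cdot,u)\le\eta$ on $\mathcal D\setminus\mathcal Z$, where $\mathcal Z$ is any null set. Then $\ddot y\le\eta$ almost everywhere on $[0,T]$ in each of the following cases:*

*(i) $\mathcal D=\mathcal R(x,T)$, and $\mathcal R(x,\epsilon)$ is non-null for every $\epsilon>0$;*

*(ii) $\mathcal D$ contains $\mathcal R(x,T)$ in its interior;*

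*(iii) $\mathcal D=\bigcup_{z\in S}\mathcal R(z,T)$, and $S$ is the closure of its interior.*

*Proof.* Enlarge $\mathcal Z$ to a Borel null set, and fix $b<T$ such that $\xi(b;x,u)$ exists. For a small ball $B$ about $x$, the map $(\tau,z)\mapsto\xi(\tau;z,u)$ is defined, continuous, and bounded on $[0,b]\times B$. By Grönwall's inequality, each map $z\mapsto\xi(\tau;z,u)$ has a Lipschitz inverse on its image. Hence $\{z\in B\mid\xi(\tau;z,u)\in\mathcal Z\}$ is null for each $\tau$. By Fubini's theorem, the held trajectory from almost every $z\in B$ spends zero time in $\mathcal Z$ during $[0,b]$.

Next, every neighborhood of $x$ contains a non-null set of points whose held trajectories stay in $\mathcal D$ during $[0,b]$:

- In case (i), take $\mathcal R(x,\epsilon)$ with small $\epsilon<T-b$. These sets shrink to $x$ because velocities are bounded near $x$.
- In case (ii), take a small ball about $x$ and use continuous dependence on the initial state.
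- In case (iii), take the intersection of a small ball about $x$ with the interior of $S$.

We can therefore choose $z_j\to x$ whose held trajectories lie in $\mathcal D\setminus\mathcal Z$ at almost every time in $[0,b]$. Each function $\tau\mapsto\dot h(\xi(\tau;z_j,u),u)-\eta\tau$ is Lipschitz with almost everywhere nonpositive derivative, and is thus nonincreasing. So is the pointwise limit $\dot y(\tau)-\eta\tau$. Since $b$ was arbitrary, the claim follows. ∎

Thus, the local condition holds exactly as worded in [5], with any null set, if all short-time reachable sets from $S$ are non-null. The global condition holds exactly as worded if $S$ is the closure of its interior.

## IV. Examples

The first example shows that the requirement in Remark 1 cannot simply be dropped, even when $\mathcal Z$ is as small as possible.

**Example 1.** Let $x=(r,q)$, $U=[-1,1]$, $T=2\pi$, and
$$\dot r=1,\qquad\dot q=(1+\cos r)|q|u,\qquad h=q+1-\cos r .$$
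Then $\dot h=\sin r+(1+\cos r)|q|u$. The states at which $\psi$ is undefined for some $u$ form the null set $\mathcal Z=\{q=0,\ \cos r\ne-1\}$.

From the origin, every input produces $x(t)=(t,0)$. The set $\mathcal R(x_k,T)\setminus\mathcal Z$ is then the single point $((2k+1)\pi,0)$, where $\psi=-1$, so (4) gives $\eta(T,x_k)=0$. Since $h(x_k)=\dot h(x_k,u_k)=0$, condition (2) holds with $\phi=\phi_3^l$ at every sample. Nevertheless, $h(x(\pi))=2$, so the state leaves $S$.

The second example shows that sliding also occurs in a case study of [5], where it is harmless.

**Example 2.** The spacecraft model in [5] is $\dot p=\omega\times p$, $\dot\omega=u$, with
$$h=s\cdot p-\cos\theta+\mu v|v|,\qquad v=s\cdot(\omega\times p),$$
for a fixed unit vector $s$ and constants $\theta,\mu$. This function is smooth outside the null set $\mathcal Z=\{v=0\}$. If $\omega(0)$ and $u$ are parallel to $s$, the trajectory never leaves $\mathcal Z$.

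The local margin in [5] is computed over the ball of radius $T\Delta_0$ about $x$, where $\Delta_0>0$ is an upper bound for $\Delta(x)$. A state reached at time $t<T$ is within $t\Delta_0<T\Delta_0$ of $x$, so it lies in the interior of this ball. The resulting bound is valid by Lemma 1(ii), and Theorem 1 applies.

## V. Conclusions

We proved the second-order ZOH safety condition of [5] by bounding a concave majorant of the barrier function by its initial tangent. The same inequality yields the global version and the local Lipschitz-based condition. Both our proof and the original need the second-derivative bound at almost every time, rather than at almost every state. We showed that the difference can matter, and gave three cases in which it does not. A natural next question is whether similar majorants shorten the safety proofs for constraints of higher relative degree.
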